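# THE LIMITS OF RANK-BASED INFERENCE FOR THE ACCELERATED FAILURE TIME MODEL WITH INTERVAL-CENSORED DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* Under right censoring, rank methods for the accelerated failure time model are root-$n$ consistent even when censoring depends on the covariates. This paper shows that no rank method has this property under general interval censoring. We consider two groups, one or two visits per subject, and continuous visit densities, with only the interval containing the failure time on record. The best uniform rate of a rank procedure is then $n^{-1/3+o(1)}$. This is also the minimax rate, among all estimators, for the coefficient of the proportional hazards and proportional odds models. The failure occurs at fixed distributions too. For generic parameter values, in the sense of Baire, neither a convex rank estimator nor the nonparametric maximum likelihood estimator is root-$n$ consistent. When successive visits are separated by a fixed gap, we construct a rank estimator that attains the root-$n$ rate without any smoothness of the visit densities.

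## 1. Introduction

When a disease is detected only at clinic visits, its onset is known to lie between the last negative and the first positive examination. We call this interval the *bracket*. Data sets commonly retain nothing else about the visits, because the likelihood needs nothing else. Visit patterns often differ between treatment arms, however, and a method of comparison should remain valid when they do.

This article asks how precise a rank method can be in that setting. We study the simplest accelerated failure time (AFT) model,
$$\log T=\beta X+\varepsilon,\qquad X\in\{0,1\},\tag{1.1}$$
where $\varepsilon$ has distribution function $H$. We also study the transformation model
$$\Lambda(T)=\beta X+\varepsilon,\tag{1.2}$$
with $\Lambda$ increasing and unknown. Extreme value and logistic errors in (1.2) give the proportional hazards and proportional odds models.

Under right censoring, weighted log-rank estimators for (1.1) are root-$n$ consistent (Tsiatis, 1990), and the Gehan estimator minimizes a convex function (Fygenson and Ritov, 1994; Jin et al., 2003). Choi, Choi and Bandyopadhyay (2025) carry the Gehan criterion over to brackets. Their asymptotic statements, which are not used here, assume a positive proportion of exact times and a fixed gap between visits. They leave open the case of data with no exact times.

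Rank tests for such data go back to Peto and Peto (1972) and Finkelstein (1986). Fay and Shih (2012) examined them in our setting, where only brackets are used and visits depend on treatment. They found that the score test is valid when the number of distinct visit times is bounded, and that the permutation test is not always valid.

For (1.2), the nonparametric maximum likelihood estimator (NPMLE) of $\beta$ is itself a rank statistic. It is root-$n$ consistent and efficient when the visit densities are smooth and the visits are separated (Zeng, Mao and Lin, 2016; see Huang, 1996, for one visit). In the one-sample problem, Geskus and Groeneboom (1999) removed separation while keeping smoothness. One might therefore expect both conditions to be technical, with $n^{-1/2}$ the correct rate in general.

We prove that the correct rate is slower.

1. The minimax rate for $\beta$ is $n^{-1/3+o(1)}$. This holds for all estimators in (1.2) and for rank procedures in (1.1), even when $H$ is known and smooth.
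2. Every given rank procedure misses the root-$n$ rate on a residual set of fixed parameter values. This covers all valid rank tests, all convex rank criteria, and the NPMLE in the Cox model.
3. Separation of the visits restores the rate $n^{-1/2}$, with no smoothness of their densities. So does recording the first visit, or knowing the visit distribution.

The last two changes alter neither the likelihood for $(\beta,\Lambda)$ nor the information bound for $\beta$. Unattainable information bounds were found in other models by Ritov and Bickel (1990). Robins and Ritov (1997) showed, with high-dimensional covariates, that an ignorable design can be indispensable. Here the likelihood has a single monotone nuisance function, which can be estimated faster than $n^{-1/4}$.

Our lower bound uses moment-matching priors (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; Wu and Yang, 2016) on many small blocks, as in Robins et al. (2009). The new ingredient is Lemma 1. It shows that equality of the two survival curves imposes no polynomial constraint on what the brackets reveal about a block.

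Section 2 explains the mechanism with an example. Section 3 gives the estimators and the theorems, and Section 4 discusses their scope. The results are mathematical, and no numerical study is included. Complete proofs are in the Supplementary Material that follows Section 4.

## 2. Motivation

Suppose that the subjects of one group are seen once, at $u$ or at a slightly later time $v$, except for a fraction $j$ who attend both visits. Let $F$ be their failure time distribution.

A subject with two visits who fails before $u$ is recorded as left-censored at $u$. One who survives past $v$ is recorded as right-censored at $v$. Both look like subjects with a single visit. The records therefore show an excess of failures at $u$ and a deficit at $v$, each of order $j$.

The only direct trace of the double visits is the bracket $(u,v]$, which has probability $p=j\{F(v)-F(u)\}$. Correcting the distortion requires the ratio
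$$j=\frac{p}{F(v)-F(u)}.\tag{2.1}$$

Now let the visits have bounded densities, and cut time into blocks of length $d$. About $nd$ subjects are seen in a block, and a fraction of order $d$ of them are seen there twice. The distortion is thus of order $d$, while the expected number of short brackets in the block is of order $nd^3$.

When $d\ll n^{-1/3}$, the ratio (2.1) cannot be estimated block by block. Pooling the blocks reveals only moments of low order, and a ratio is not a polynomial. This suggests that a group difference of nearly $n^{-1/3}$ can be concealed. Theorem 1 proves that it can.

## 3. Proposed Methods

### 3.1 Interval-censored data and rank statistics

Each group $x\in\{0,1\}$ has $n$ independent subjects. We measure time on the scale $t=H(\log T)\in(0,1)$. Under (1.2), the failure time distribution in group $x$ is then
$$F_x=\Psi_{\beta x}\circ F,\qquad \Psi_\beta(q)=H\{H^{-1}(q)-\beta\},$$
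for a baseline distribution function $F$. The AFT model is the case $F=\iota$, where $\iota$ is the identity.

A subject of group $x$ has either one visit, with sub-density $a_x(t)$, or two visits $u<v$, with sub-density $b_x(u,v)$. Thus $\int a_x+\iint b_x=1$. Write $G=(a_0,b_0,a_1,b_1)$ and
$$\nabla F(u,v)=F(v)-F(u),\quad b^+(t)=\int b(t,v)\,dv,\quad b^-(t)=\int b(u,t)\,du,\quad \operatorname{div}b=b^+-b^-.$$

We observe the group and the bracket, and nothing else. The brackets $(0,t]$, $(t,1]$ and $(u,v]$ have sub-densities
$$L=F_x(a_x+b_x^+),\qquad R=(1-F_x)(a_x+b_x^-),\qquad B=b_x\nabla F_x,\tag{3.1}$$
respectively. Let $\mathbb P_{\beta,F,G}$ be the law of the whole sample, and put $\mathbb P_{\beta,G}=\mathbb P_{\beta,\iota,G}$.

A *rank statistic* is a measurable function of the sample that does not change when one increasing bijection of $[0,1]$ is applied to all endpoints. It may depend on $H$. Examples are the Gehan statistic, log-rank statistics built on Turnbull's (1976) estimator, and the profile likelihood of $\beta$ in (1.2).

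### 3.2 Two rank estimators

Suppose that all visits fall in an interval $W$. Split each group into four nearly equal parts, and put $m=\lfloor n^{1/2}\rfloor$ and $\psi=H^{-1}$.

*Step 1.* Let $s_i$, $i=1,\dots,m$, be the empirical $i/(m+1)$ quantile of the left-censoring times in part 1 of group 0. Cut $W$ at $s_2,\dots,s_m$ into cells $I_1,\dots,I_m$, with $s_i\in I_i$.

*Step 2.* For each group, compute Turnbull's estimator $\hat F$ from part 2. To be definite, take the maximizer carried by the observed right endpoints whose vector of masses has least norm. Let $\tilde q$ be the Euclidean projection of $(\hat F(s_i))_{i\le m}$ on
$$\mathcal K=\{q:\ c_1\le q_i\le1-c_1,\ \ q_{i+1}-q_i\ge c_1/m\},$$
where $c_1>0$ is a small constant. Put $\tilde\mu_x=m^{-1}\sum_i\psi(\tilde q_i)$. The *pilot estimator* is $\tilde\beta=\tilde\mu_0-\tilde\mu_1$.

*Step 3.* Let $\mathbf e_1,\dots,\mathbf e_m$ be the unit vectors. For a bracket $A$, define
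$$(\mathbf e_A,\ q(A))=\begin{cases}(\mathbf e_i,\ q_i),&A=(0,t],\ t\in I_i,\\(-\mathbf e_i,\ 1-q_i),&A=(t,1],\ t\in I_i,\\(\mathbf e_l-\mathbf e_i,\ q_l-q_i),&A=(u,v],\ u\in I_i,\ v\in I_l.\end{cases}$$
Let $\hat\Gamma$ be the average of $\mathbf e_A\mathbf e_A'/\tilde q(A)^2$ over part 3. Solve $\hat\Gamma h=(\psi'(\tilde q_i)/m)_{i\le m}$ for $h$.

*Step 4.* Let $\hat\mu_x$ be $\tilde\mu_x$ plus the average of $h'\mathbf e_A/\tilde q(A)$ over part 4. The *corrected estimator* is $\hat\beta=\hat\mu_0-\hat\mu_1$.

An estimator is set to zero if a step that it needs is undefined. Both estimators are rank statistics. The system in Step 3 is an empirical counterpart of the matrix equation of Geskus and Groeneboom (1999).

### 3.3 Asymptotic properties

We use the following conditions.

**(C1)** $H$ is twice continuously differentiable, and $H'>0$ on $\mathbb R$.

**(C2)** Given $X=x$, the visits are independent of $T$ and lie in a fixed compact interval $W_x\subset(0,1)$. The function $a_x$ is continuous and positive on $W_x$. The function $b_x$ is continuous on $\{(u,v)\in W_x^2:u\le v\}$ and vanishes on the diagonal.

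**(C3)** $W_0=W_1=W$, $|\beta|\le M$, and $F$ is Lipschitz on $W$. There, $F$, $1-F$, $F'$ and $a_x$ are at least $1/M$, while $F'$, $a_x$ and $b_x$ are at most $M$.

**(C4)** For a fixed $\tau>0$, $b_x(u,v)=0$ whenever $v-u<\tau$.

Let $\mathcal G$ be the set of all $G$ satisfying (C2), with the supremum distance. Continuity and the condition on the diagonal only make the lower bounds stronger. The upper bounds use neither.

Condition (C3) gives the two groups full overlap. We fix $M$ so large that its inequalities are strict when $\beta=0$, $F=\iota$, and each subject has one uniformly distributed visit. Condition (C4) is the usual separation condition. Below, $\|\cdot\|_{\rm TV}$ denotes total variation distance.

**Theorem 1.** *Assume (C1) and (C2). Fix $\beta_0\in\mathbb R$, $G_0\in\mathcal G$, $r>0$ and $\epsilon>0$. There are laws $\mathbb Q_n$ on the sample space and numbers $\Delta_n\to0$ such that the following holds whenever $|\beta-\beta_0|\le n^{-1/3-\epsilon}$.*

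*(a) There is a finitely supported prior $\Pi$ on pairs $(F,G)$, with $\operatorname{Lip}(F-\iota)\le r$, $G\in\mathcal G$ and $\|G-G_0\|_\infty\le r$, such that*
$$\Big\|\int\mathbb P_{\beta,F,G}\,d\Pi-\mathbb Q_n\Big\|_{\rm TV}\le\Delta_n.$$

*(b) There is a finitely supported prior $\Pi'$ on $\{G\in\mathcal G:\|G-G_0\|_\infty\le r\}$ such that the laws of any rank statistic under $\int\mathbb P_{\beta,G}\,d\Pi'$ and under $\mathbb Q_n$ differ by at most $\Delta_n$ in total variation.*

The law $\mathbb Q_n$ does not depend on $\beta$. Arbitrarily small changes in any visit distribution therefore make all these values of $\beta$ indistinguishable. In particular, suppose that a rank test of $\beta=0$ has level $\alpha$ on a neighborhood of $G_0$. Its minimum power on that neighborhood against $\beta=n^{-1/3-\epsilon}$ is then at most $\alpha+o(1)$.

To show that the exponent is exact, define the minimax radius
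$$\mathcal R_n=\inf\Big\{\delta>0:\ \inf_{\check\beta}\ \sup_{(\beta,F,G)}\mathbb P_{\beta,F,G}(|\check\beta-\beta|>\delta)\le1/4\Big\}.$$
Here $\check\beta$ ranges over all estimators, and the supremum is over the parameters that satisfy the stated conditions.

**Theorem 2.** *Assume (C1)–(C3), and let $c_1$ be small enough, depending only on $H$, $W$ and $M$.*

*(a) Uniformly over the parameters, $\tilde\beta-\beta=O_P\{n^{-1/3}(\log n)^{1/6}\}$. Moreover,*
$$\mathcal R_n=n^{-1/3+o(1)}.$$
*The same formula holds when $F=\iota$ and $\check\beta$ ranges over rank statistics.*

*(b) If (C4) is added, then $\hat\beta-\beta=O_P(n^{-1/2})$ uniformly, and $\mathcal R_n\asymp n^{-1/2}$.*

*(c) Without (C4), $\mathcal R_n\asymp n^{-1/2}$ if each subject's first visit time is also recorded, or if the estimator may depend on $G$.*

For testing $\beta=0$ in (1.1) with $H$ unknown, one can take $\psi(q)=q$ in Section 3.2. The proof of (b) shows that, under (C4), the resulting statistic equals $m^{-1}\sum_i\{F_0(s_i)-F_1(s_i)\}+O_P(n^{-1/2})$. It therefore detects shifts of order $n^{-1/2}$.

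### 3.4 Extension to a fixed visit distribution

The unfavorable distributions in Theorem 1 change with $n$, whereas limit theorems for rank estimators usually concern one fixed distribution. We now show that such theorems fail as well.

The space $\mathcal G$ is open in a complete metric space, so Baire's theorem applies to it. A set is *residual* if it contains a countable intersection of dense open sets. Residual sets are dense.

Estimators for (1.1) use the ranks of the *residual endpoints at $c$*, obtained by subtracting $cX$ from the log-endpoints. Call $\check\beta_n$ a *monotone rank estimator* if, for every $c$, some rank statistic $S_{n,c}$ of these residual endpoints satisfies
$$S_{n,c}\ge0\ \Rightarrow\ \check\beta_n\le c,\qquad S_{n,c}<0\ \Rightarrow\ \check\beta_n\ge c.$$
An example is the smallest minimizer of any convex criterion whose right derivative is such a rank statistic. This includes the Gehan criterion and every convex rank-based modification of it.

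**Theorem 3.** *Assume (C1) and (C2), and let $F=\iota$.*

*(a) Let $\phi_n$ be rank tests with $\limsup_nE_{0,G}\phi_n\le\alpha$ for each $G\in\mathcal G$. Let $\beta_n=O(n^{-1/3-\epsilon})$ for some $\epsilon>0$. Then, for a residual set of $G$,*
$$\liminf_nE_{\beta_n,G}\phi_n\le\alpha.$$

*(b) Let $\check\beta_n$ be rank statistics. For a residual set of $(\beta,G)\in\mathbb R\times\mathcal G$ and every $\epsilon>0$,*
$$\liminf_n\mathbb P_{\beta,G}\big(|\check\beta_n-\beta|\le n^{-1/3-\epsilon}\big)=0.$$

*(c) For monotone rank estimators, (b) holds with "$=0$" replaced by "$\le1/2$".*

The residual set may depend on the procedure. Part (b) applies to the NPMLE in the proportional hazards model, with ties among maximizers broken by a rule based on ranks. That estimator therefore fails to be root-$n$ consistent for some fixed continuous visit densities, even with exponential failure times.

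## 4. Conclusions

The root-$n$ rank theory of right-censored data has no counterpart for brackets with general group-dependent visits. No choice of weights or scores repairs this, because the ranks themselves cannot distinguish values of $\beta$ that are $n^{-1/3-\epsilon}$ apart. Since two groups form a special case of regression, the same obstacle faces any theory for general covariates. In practice, visit times that the likelihood ignores can be worth keeping.

The unfavorable visit densities differ between the groups and oscillate on a fine scale. Our results thus do not conflict with theorems that assume smooth or equal visit distributions. They also do not restrict AFT methods that combine the numerical values of the times with smoothness of the error density.

Our construction needs some subjects with a single visit, so it does not cover the submodel in which everyone has exactly two. We have not determined the factor $n^{o(1)}$ in Theorem 2, or the number of exact failure times needed to restore the root-$n$ rate.

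## Supplementary Material

### S1. Proof of Theorem 1

#### S1.1 The model within one block

Fix $\kappa\in(0,1/2)$. On $[0,1]$, let
$$\rho_0(s)=1,\qquad\rho_1(s)=1+\kappa(2s-1).$$
Both functions integrate to one, and they are linearly independent on every subinterval.

Let $E=\{(u,v)\in[0,1]^2:v-u\ge1/4\}$. Let $\Theta$ be the affine space of triples $\vartheta=(\Phi,j_0,j_1)$, where $\Phi$ is Lipschitz on $[0,1]$ with $\Phi(0)=0$ and $\Phi(1)=1$, and $j_0,j_1\in L^\infty(E)$. Define
$$\mathcal U=\{\vartheta\in\Theta:\ \operatorname{Lip}(\Phi-\iota)<\kappa,\ \ \|j_x-3\kappa/2\|_\infty<\kappa/2\ \text{ for }x=0,1\}.$$
For $\vartheta\in\mathcal U$, $\Phi$ will be the shape of $F$ in a block, and $j_x$ the shape of the density of double visits there.

On $\Theta$, define $Z(\vartheta)=(p,w)\in\mathcal Z=L^\infty(E)^2\times L^\infty[0,1]^2$ by
$$p_x=j_x\nabla\Phi,\qquad w_x=\rho_x\Phi+\operatorname{div}j_x,\qquad x=0,1.$$

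A *polynomial* on $\mathcal Z$ is a finite sum of multilinear forms evaluated at $(z,\dots,z)$. No continuity is required.

**Lemma 1.** *A polynomial that vanishes on $Z(\mathcal U)$ vanishes on $\mathcal Z$.*

*Proof.* Suppose that $Q\ne0$ vanishes on $Z(\mathcal U)$ and has degree at most $k$, where $k\ge1$. On each line through a point of $\mathcal U$, the function $Q\circ Z$ is a polynomial that vanishes on an interval. Hence $Q\circ Z=0$ on all of $\Theta$. We may therefore use nonmonotone $\Phi$ and signed $j_x$.

Let $\nu$ be the degree of $Q$ in $w$. The directional derivative
$$Y(p;w^1,\dots,w^\nu)=\partial_{w^1}\cdots\partial_{w^\nu}Q(p,w)$$
does not depend on $w$ and is not identically zero. It is multilinear in the directions $w^l$ and has degree at most $k-\nu$ in $p$. Choose arguments with $Y\ne0$.

*Localization.* Divide $[0,1]$ into closed cells of length $\sigma=1/(40k)$. By multilinearity, we may assume that each $w^l$ is supported in one cell $C_l$.

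Split $p$ into its restrictions to products of two cells, and multiply each piece by a separate scalar. Then $Y$ is a nonzero polynomial in these scalars, and each of its monomials involves at most $k-\nu$ of them. We may thus keep $Y\ne0$ with $p$ supported on at most $k-\nu$ products of cells.

Call the cells that occur in these products, together with the $C_l$, *occupied*. There are at most $2k$ occupied cells, so each connected component of their union has length at most $1/20$.

Next choose cells $C_1',\dots,C_\nu'$ that are disjoint from each other, from the occupied cells, and from $\{0,1\}$. We require $C_l'$ to be at distance at least $1/4$ from $C_l$. This is possible because at least $20k-1$ cells are far enough from $C_l$, and at most $9k+2$ are excluded.

*Splitting the directions.* By linear independence of $\rho_0$ and $\rho_1$, there is a Lipschitz function $\varphi^l$, vanishing outside $C_l'$, with $\int\rho_x\varphi^l=\int w^l_x$ for $x=0,1$. For $u\in C_l$ and $v\in C_l'$, consider
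$$\sigma^{-1}w_x^l(u)+\sigma^{-1}\rho_x(v)\varphi^l(v)-\sigma^{-2}\textstyle\int w_x^l.$$
Its two marginals are $w^l_x$ and $\rho_x\varphi^l$.

Let $j_x^l(u,v)$ be this function if $C_l$ lies to the left of $C_l'$. Otherwise let $j^l_x(v,u)$ be its negative. Set $j^l_x=0$ elsewhere on $E$. In both cases,
$$w_x^l=\rho_x\varphi^l+\operatorname{div}j_x^l.$$
By multilinearity, we can replace each $w^l$ by one of these two summands and keep $Y\ne0$. Let $D_1$ be the set of $l$ for which $w^l=(\rho_x\varphi^l)_x$ is chosen, and $D_2$ the set for which $w^l=(\operatorname{div}j^l_x)_x$ is chosen.

*An affine subspace of $Z(\Theta)$.* Choose a Lipschitz function $\Phi^*$, with $\Phi^*(0)=0$ and $\Phi^*(1)=1$, such that:

- it takes distinct constant values on the components of the union of the occupied cells;
- on each $C_l'$ it is constant and equal to its value on $C_l$.

Two occupied points at distance at least $1/4$ lie in different components. Hence $j_x^*=p_x/\nabla\Phi^*$, taken to be zero where $p_x=0$, is bounded. For real $\lambda_1,\dots,\lambda_\nu$, put
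$$\Phi=\Phi^*+\sum_{l\in D_1}\lambda_l\varphi^l,\qquad j_x=j_x^*+\sum_{l\in D_2}\lambda_lj_x^l.$$

We have $\Phi=\Phi^*$ on the occupied cells, and on $C_l'$ for $l\in D_2$. Thus $j_x^*\nabla\Phi=p_x$, and $j_x^l\nabla\Phi=0$ for $l\in D_2$. It follows that
$$Z(\Phi,j_0,j_1)=\Big(p,\ w^*+\sum_l\lambda_lw^l\Big)$$
for a fixed $w^*$. The polynomial $Q$ vanishes at all these points. Differentiating once in each $\lambda_l$ gives $Y=0$, a contradiction. ∎

#### S1.2 Priors with matching moments

Let $\xi\in\mathcal Z$ have $w_1=\rho_1$ and all other components zero. A change in $\beta$ will act as a translation along $\xi$.

**Lemma 2.** *Fix integers $k,K\ge1$. There are finite sets $S'\subset S\subset\mathcal U$ with the following property for all small $\gamma>0$. There is a probability $\pi$ on $S$ with $\pi(S')\le|S|\gamma^K$, and for each $|\eta|\le\gamma^2$ there is a probability $\pi_\eta$ on $S$, such that*
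$$E_{\pi_\eta}Q(Z+\eta\xi)=E_\pi Q(Z+\eta\xi1_{S'})$$
*for every polynomial $Q$ of degree at most $k$.*

*Proof.* Let $\mathsf m(z)=(1,z)^{\otimes k}$, in the algebraic tensor power of $\mathbb R\oplus\mathcal Z$. The polynomials of degree at most $k$ are exactly the linear functionals of $\mathsf m(z)$. By Lemma 1, every $\mathsf m(z)$ is therefore a finite linear combination of the tensors $\mathsf m(Z(\vartheta'))$, $\vartheta'\in\mathcal U$.

Apply this to $z=Z(\vartheta)-\eta\xi$ for $\eta=1,\dots,k$, and interpolate at the nodes $0,1,\dots,k$. For all $\eta$, we obtain
$$\mathsf m(Z(\vartheta)-\eta\xi)-\mathsf m(Z(\vartheta))=\sum_{\vartheta'\in\mathcal N(\vartheta)}\chi_\eta(\vartheta,\vartheta')\,\mathsf m(Z(\vartheta')).$$
Here $\mathcal N(\vartheta)\subset\mathcal U$ is finite, and each $\chi_\eta(\vartheta,\vartheta')$ is a polynomial in $\eta$ that vanishes at zero. Set $\chi_\eta(\vartheta,\vartheta')=0$ for $\vartheta'\notin\mathcal N(\vartheta)$.

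Let $S_0$ be one point of $\mathcal U$, and let $S_{\ell+1}=S_\ell\cup\bigcup_{\vartheta\in S_\ell}\mathcal N(\vartheta)$. Put $S=S_K$ and $S'=S_K\setminus S_{K-1}$. With $\ell(\vartheta)=\min\{\ell:\vartheta\in S_\ell\}$, let $\pi(\vartheta)$ be proportional to $\gamma^{\ell(\vartheta)}$. The normalizing sum is at least one, so $\pi(S')\le|S|\gamma^K$. Define
$$\pi_\eta(\vartheta')=\pi(\vartheta')+\sum_{\vartheta\in S_{K-1}}\pi(\vartheta)\chi_\eta(\vartheta,\vartheta').$$

A nonzero term has $\ell(\vartheta')\le\ell(\vartheta)+1$, and hence $\pi(\vartheta)\le\pi(\vartheta')/\gamma$. Since $\chi_\eta=O(\gamma^2)$, the sum is $O(\gamma)\pi(\vartheta')$. Thus $\pi_\eta\ge0$ for small $\gamma$.

By construction,
$$\sum\pi_\eta Q(Z)=\sum\pi\,Q(Z-\eta\xi1_{S\setminus S'})$$
whenever $\deg Q\le k$. Taking $Q=1$ shows that $\pi_\eta$ is a probability. Replacing $Q$ by $Q(\cdot+\eta\xi)$ gives the claim. ∎

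#### S1.3 From blocks to samples

We may assume that $\epsilon\le1/3$ and that $n$ is large. Put $d=n^{-1/3-\epsilon/2}$, so that $nd^3\to0$. Apply Lemma 2 with $k\ge1/\epsilon$, $K\ge5/\epsilon$ and $\gamma=n^{-\epsilon/5}$. Then $\pi(S')=O(1/n)$.

Partition $W_0\cup W_1$ into $N=O(1/d)$ blocks $[t_i,t_i+d_i]$, with $d/2\le d_i\le d$, so that each $W_x$ is a union of blocks. In block $i$, write $t=t_i+d_is$, and let $\rho_x(t)$ mean $\rho_x(s)$.

We describe group $x$ and omit its subscript, except in $F_x$. Integrals in time, and sums over blocks, extend over $W_x$. All $O(\cdot)$ terms are uniform in time, in $\beta$, and in the block parameters.

*Step 1: a reference model.* Choose $\bar G\in\mathcal G$ within $r/2$ of $G_0$, with Lipschitz densities $\bar a,\bar b$ and with $\bar b=0$ near the diagonal. Let $\bar F=\Psi_{\beta_0x}$ and $\bar f=\bar F'$. Put
$$a^*(t)=\bar a(t)\rho(t),\qquad b^*(u,v)=\bar b(u,v)\rho(u)\rho(v).$$
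Let $L^*,R^*,B^*$ be given by (3.1) for $(\bar F,a^*,b^*)$, and let $\Sigma=L^*+R^*$.

Define the Lipschitz functions
$$g(u,v)=g(v,u)=\frac{\bar b(u,v)}{\nabla\bar F(u,v)},\qquad\omega=\frac{\bar a+(1-\bar F)\bar b^++\bar F\bar b^-}{\bar F(1-\bar F)}+\int g(\cdot,t')\,dt'.$$
The numbers $\omega_i=\omega(t_i)\bar f(t_i)$ are bounded away from zero and infinity, and they do not depend on $\kappa$.

*Step 2: the perturbed models.* Put
$$\eta_i=-(\beta-\beta_0)H'\{H^{-1}(t_i)\}/d_i.$$
Since $\eta_i=O(n^{-\epsilon/2})$, we have $|\eta_i|\le\gamma^2$. Draw $\vartheta_i\sim\pi_{\eta_i}$ independently. Denote its components by $\Phi_i$ and, for the group at hand, $j_i$.

Let $F(t)=t_i+d_i\Phi_i(s)$ on block $i$, let $F=\iota$ elsewhere, and let $F_x=\Psi_{\beta x}\circ F$. Put
$$J(t_i+d_is,\ t_i+d_is')=\omega_ij_i(s,s')\quad\text{for }(s,s')\in E,$$
with $J=0$ elsewhere. The visit densities are
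$$b=\frac{B^*}{\nabla F_x}+J,\qquad a=\Sigma-F_xb^+-(1-F_x)b^-.\tag{S.1}$$

By Taylor's formula, $D=F_x-\bar F$ satisfies
$$D(t)=d_i\bar f(t_i)\{\Phi_i(s)-s+x\eta_i\}+O(d^2).\tag{S.2}$$
In particular, $D=O(d)$. Since $\nabla\bar F$ is bounded below on the support of $b^*$,
$$b=b^*-b^*\frac{\nabla D}{\nabla\bar F}+J+O(d^2).\tag{S.3}$$

Also $J^\pm=O(d)$, so $a=a^*+O(d)>0$. Because $\rho$ averages to one on each block, $\int a+\iint b=1+O(d)$. We normalize this mass in Step 5.

*Step 3: the bracket densities.* Let $L,R,B$ be given by (3.1). By (S.1),
$$R=\Sigma-L,\qquad L=F_x\Sigma+F_x(1-F_x)\operatorname{div}b,\qquad B=B^*+J\nabla F_x.$$
The formula for $L$ also holds in the reference model. Moreover,
$$\Sigma+(1-2\bar F)\operatorname{div}b^*=a^*+(1-\bar F)b^{*+}+\bar Fb^{*-}.$$
Subtracting the two formulas for $L$ therefore gives
$$L-L^*=D\{a^*+(1-\bar F)b^{*+}+\bar Fb^{*-}\}+\bar F(1-\bar F)\operatorname{div}(b-b^*)+O(d^2).$$

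By (S.3),
$$\operatorname{div}(b-b^*)(t)=\rho(t)\int g(t,t')\rho(t')\{D(t)-D(t')\}\,dt'+\operatorname{div}J(t)+O(d^2).$$
Averaging $\rho$ over blocks gives $b^{*\pm}=\rho\,\bar b^\pm+O(d)$ and $\int g(t,t')\rho(t')\,dt'=\int g(t,t')\,dt'+O(d)$. Hence
$$\frac{L-L^*}{\bar F(1-\bar F)}=\omega\rho D+\operatorname{div}J-\rho\int g(\cdot,t')\rho(t')D(t')\,dt'+O(d^2).$$

Let $z_i=Z(\vartheta_i)+\eta_i\xi$. Write $(p_i,w_i)$ for its components in the group at hand, and put $y_i(s)=w_i(s)-s\rho(s)$. Use (S.2), together with $\operatorname{div}J(t)=d_i\omega_i\operatorname{div}j_i(s)$ and $\int\operatorname{div}j_i=0$. On block $i$, we obtain
$$L=L^*+\bar F(1-\bar F)\{d_i\omega_iy_i-\rho\,\Xi\}+O(d^2),\tag{S.4}$$
where
$$\Xi(t)=\sum_ld_l^2\,g(t,t_l)\bar f(t_l)\int_0^1y_l.$$

The supports of $B^*$ and $J$ are disjoint. On the part of the latter that lies in block $i$,
$$B=d_i\omega_i\bar f(t_i)\,p_i\,\{1+O(d)\}.\tag{S.5}$$
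Up to the remainders, the data thus depend on $\beta$ and the $\vartheta_i$ only through the $z_i$.

*Step 4: comparison of the mixtures.* Suppose first that the brackets of each group form a Poisson process with intensity $2n(L,R,B)$. The squared total variation distance between two Poisson laws with intensities $\lambda$ and $\lambda'$ is at most $\int(\sqrt\lambda-\sqrt{\lambda'})^2$.

Let $\bar\Xi$ be $\Xi$ with each $\int y_l$ replaced by $E_\pi\int\rho(\Phi-\iota)$. It is not random and does not depend on $\beta$. By Lemma 2, the mean of $\int y_l$ differs from its replacement by $O(1/n)$. Independence then gives
$$E(\Xi-\bar\Xi)^2=O(Nd^4+d^2/n^2)=O(d^3).$$

Replace $\Xi$ by $\bar\Xi$, delete the remainders in (S.4) and (S.5), and keep $R=\Sigma-L$. The densities $L$ and $R$ are bounded below, and the brackets in (S.5) have total mass $O(d^2)$ over all blocks. These replacements therefore change the mixture law by $O\{(nd^3)^{1/2}\}=o(1)$.

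The simplified process has independent components. One has intensity $2nB^*$ and is the same for all parameters. The others correspond to the blocks, and we combine the two groups within each block. The intensity $\lambda_z$ of block $i$ is an affine function of $z=z_i$, and this function does not involve $\beta$.

Fix a possible value $z^\circ$ and put $\zeta_z=\lambda_z/\lambda_{z^\circ}-1$. There are two kinds of brackets in the block:

- Left- and right-censored brackets have total intensity $O(nd)$, and there $\zeta_z=O(d)$.
- The brackets in (S.5) have total intensity $O(nd^3)$. There $\zeta_z=O(1)$, because $p_i\ge\kappa(1-\kappa)/4$ on $E$.

Thus $\|\zeta_z\|^2\le Cnd^3$ in $L^2(\lambda_{z^\circ})$.

Under $z^\circ$, the Poisson likelihood ratios $\mathcal L_z$ satisfy $E\mathcal L_z\mathcal L_{z'}=\exp\langle\zeta_z,\zeta_{z'}\rangle$. Let $\varsigma$ be the law of $Z+\eta_i\xi$ under $\pi_{\eta_i}$ minus the law of $Z+\eta_i\xi1_{S'}$ under $\pi$. Then
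$$E\Big(\int\mathcal L_z\,d\varsigma(z)\Big)^2=\sum_{l\ge0}\frac1{l!}\iint\langle\zeta_z,\zeta_{z'}\rangle^l\,d\varsigma(z)\,d\varsigma(z').$$

The $l$th integrand is a polynomial of degree at most $l$ in $z$. By Lemma 2, the terms with $l\le k$ vanish, so the sum is $O\{(nd^3)^{k+1}\}$. Its square root bounds the total variation distance between the two mixtures in the block.

Dropping $\eta_i\xi1_{S'}$ costs a further $O(1/n)$ per block. The total cost over all blocks is
$$O\big\{N(nd^3)^{(k+1)/2}+N/n\big\}=o(1),$$
because $N=O(n^{1/2})$ and $(nd^3)^{(k+1)/2}\le n^{-3/4}$.

We have reached the simplified process with $z_i=Z(\vartheta_i)$ and independent $\vartheta_i\sim\pi$. Its law does not depend on $\beta$.

*Step 5: conclusion.* Select $n$ points of each group at random, in random order, and return a fixed sample if there are too few. Let $\mathbb Q_n$ be the resulting law for the process reached in Step 4.

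For the original process, this selection fails with probability $o(1)$. When it succeeds, it gives a sample from $\mathbb P_{\beta,F,G}$, where $G$ is (S.1) normalized to have mass one in each group. The mixture of these laws is therefore within $o(1)$ of $\mathbb Q_n$.

We have $\operatorname{Lip}(F-\iota)\le\kappa$. For large $n$ we also have $\|G-\bar G\|_\infty\le C\kappa$, where $C$ does not depend on $\kappa$.

For (b), apply the increasing bijection $F$ to the failure and visit times. Rank statistics are unchanged, and the sample now has law $\mathbb P_{\beta,G'}$, where $G'$ is the image of $G$. The map $F$ preserves each block and satisfies $|F'-1|\le\kappa$. Since $\bar G$ is Lipschitz, $\|G'-\bar G\|_\infty\le C\kappa$ after enlarging $C$.

It remains to make $G$ and $G'$ continuous. Approximate their densities in $L^1$ by continuous functions, with $b$ supported off the diagonal. Truncate these functions so that they are nonnegative and within $C\kappa$ of $\bar G$, and renormalize. For small $\kappa$, this gives members of $\mathcal G$ within $2C\kappa$ of $\bar G$. An $L^1$ error of $n^{-2}$ changes the sample law by only $O(1/n)$.

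Choosing $\kappa$ small enough at the outset proves (a) and (b). ∎

### S2. Proof of Theorem 2

Constants $c,C>0$ depend only on $H$, $W$, $M$, $c_1$ and, under (C4), $\tau$. Put $\delta_n=n^{-1/3}(\log n)^{1/6}$.

The next rate is known for two visits per subject (Geskus and Groeneboom, 1999; van de Geer, 2000). We repeat the entropy argument to obtain it uniformly in our model.

**Lemma 3.** *Under (C1)–(C3), Turnbull's estimator in group $x$ satisfies $\|\hat F-F_x\|_{L^2(W)}\le C\delta_n$ with probability tending to one uniformly.*

*Proof.* We use two published results.

First, the monotone functions from $W$ to $[0,1]$ have $L^2$ bracketing entropy at most $C/\delta$ at radius $\delta$ (van der Vaart and Wellner, 1996, Theorem 2.7.5).

Second, let $\mathcal H$ be the Hellinger bracketing entropy of a class of densities. Wong and Shen (1995, Theorem 1) give universal positive constants $k_1,\dots,k_4$ with the following property. Suppose that
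$$\int_{\delta^2/2^8}^{\sqrt2\delta}\mathcal H^{1/2}(u/k_3)\,du\le k_4\sqrt n\,\delta^2.$$
Then, outside an event of outer probability at most $4e^{-k_2n\delta^2}$, every density of the class at Hellinger distance at least $\delta$ from the true density has likelihood ratio below $e^{-k_1n\delta^2}$.

Consider the densities (3.1), with the true visit distribution and with $F_x$ replaced by $(\tilde F+F_x)/2$, where $\tilde F$ is any distribution function. Suppose that $\tilde F$ lies between two $[0,1]$-valued functions whose difference $\Upsilon$ satisfies $\|\Upsilon\|_2\le\delta$.

The resulting bounds for $L$ and $R$ have squared Hellinger width at most $C\delta^2$, because $F_x$ and $1-F_x$ are bounded below. The factor $\nabla(\tilde F+F_x)/2$ in $B$ has bounds that are at least $c(v-u)$ and differ by at most $\Upsilon(u)+\Upsilon(v)$. The squared width for $B$ is thus at most
$$C\delta^2+C\iint_{v-u>\delta^2}\frac{\Upsilon(u)^2+\Upsilon(v)^2}{v-u}\,du\,dv\le C\delta^2\log(e/\delta).$$

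Hence $\mathcal H(u)\le Cu^{-1}\log^{1/2}(e/u)$ for small $u$, and the entropy condition holds with $\delta=C\delta_n$.

By concavity of the log-likelihood, the density associated with $(\hat F+F_x)/2$ has likelihood ratio at least one. It is therefore within Hellinger distance $C\delta_n$ of the truth, with probability tending to one. The contribution of $L$ to this distance is at least $c\|\hat F-F_x\|_2$. ∎

*Part (a).* The left-censoring times have a sub-density that is bounded above and below on $W$. By binomial tail bounds, with probability tending to one, all gaps between $s_1,\dots,s_m$ and the ends of $W$ lie in $[c/m,C/m]$, with constants free of $c_1$. We work on this event. Then $q^*=(F_x(s_i))_{i\le m}$ belongs to $\mathcal K$ when $c_1$ is small.

Since $\hat F$ is monotone and $F_x$ is Lipschitz, the error at $s_i$ persists, up to $C/m$, on one of the two adjacent gaps. Projection on $\mathcal K$ does not increase the distance to $q^*$. By Lemma 3, with probability tending to one,
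$$m^{-1}|D|^2\le C\delta_n^2,\qquad\text{where now }D=q^*-\tilde q.\tag{S.6}$$

Put $\mu_x=m^{-1}\sum_i\psi(q_i^*)$. Then $\beta=\mu_0-\mu_1$, and (S.6) gives the rate of $\tilde\beta$.

For the lower bounds, apply Theorem 1 with $\beta_0=0$, one uniform visit per subject, small $r$, and $\beta=\pm n^{-1/3-\epsilon}$. All parameters in the supports of the priors satisfy (C3). At one of them, any given estimator errs by at least $n^{-1/3-\epsilon}$ with probability at least $1/2-o(1)$. Theorem 1(b) gives the same conclusion for rank statistics when $F=\iota$. Since $\epsilon$ is arbitrary, (a) follows.

*Part (b).* Condition on parts 1 and 2 of the sample, and assume (S.6). Write $F_x(A)$ for the probability that the failure time lies in $A$. By (C4), both $F_x(A)$ and $\tilde q(A)$ are at least $c$ for every possible bracket. Moreover,
$$F_x(A)-\tilde q(A)=\mathbf e_A'D+O(1/m),\qquad E(\mathbf e_A'D)^2\le C|D|^2/m\le C\delta_n^2.$$

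Given a subject's visits, the vectors $\mathbf e_A$ of the possible brackets sum to zero. Hence $E\{\mathbf e_A/F_x(A)\}=0$. Apply the identity
$$\frac1q-\frac1f=\frac{f-q}{q^2}-\frac{(f-q)^2}{q^2f}$$
with $q=\tilde q(A)$ and $f=F_x(A)$. Writing $\Gamma=E\hat\Gamma$, we get
$$\big\|E\{\mathbf e_A/\tilde q(A)\}-\Gamma D\big\|_1\le C(m^{-1}+\delta_n^2).\tag{S.7}$$

The off-diagonal entries of $\hat\Gamma$ are nonpositive. Its $i$th row sum is at least the proportion of part 3 that is left-censored in $I_i$. With probability tending to one, all row sums are therefore at least $c/m$, and $\hat\Gamma$ is invertible. Reading the equation for $h$ at a coordinate where $|h_i|$ is largest gives $\|h\|_\infty\le C$.

By the Cauchy–Schwarz inequality,
$$E\|(\hat\Gamma-\Gamma)D\|_1\le C\{m\,E(\mathbf e_A'D)^2/n\}^{1/2}\le Cn^{-1/4}\delta_n=o(n^{-1/2}).$$

Given parts 1–3, the correction in Step 4 is an average of bounded independent terms. Together with (S.7), this shows that it equals
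$$h'\hat\Gamma D+O_P(n^{-1/2})=m^{-1}\sum_i\psi'(\tilde q_i)D_i+O_P(n^{-1/2}).$$
By Taylor's formula and (S.6), the first term on the right is $\mu_x-\tilde\mu_x+O(\delta_n^2)$. Thus $\hat\mu_x-\mu_x=O_P(n^{-1/2})$, uniformly.

*Part (c).* If the first visit is recorded, retain only its time and the failure status at that time. These data are brackets with visit densities $(a_x+b_x^+,0)$, so (b) applies with $2M$ in place of $M$.

If $G$ is known, let $\hat q_i$ be the proportion of part 4 that is left-censored in $I_i$, divided by $\int_{I_i}(a_x+b_x^+)$. Its conditional mean is $q_i^*+O(1/m)$. The statistic
$$\tilde\mu_x+m^{-1}\sum_i\psi'(\tilde q_i)(\hat q_i-\tilde q_i)$$
then estimates $\mu_x$ with conditional bias $O(m^{-1}+\delta_n^2)$ and conditional variance $O(1/n)$.

For the lower bounds in (b) and (c), take $F=\iota$ and one uniform visit per subject. The squared Hellinger distance between the sample laws at $0$ and at $\beta$ is at most $Cn\beta^2$. Comparing $0$ with a small multiple of $n^{-1/2}$ gives $\mathcal R_n\ge cn^{-1/2}$. ∎

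### S3. Proof of Theorem 3

For fixed $n$, the map $(\beta,G)\mapsto\mathbb P_{\beta,G}$ is continuous in total variation. Put $r_n=n^{-1/3-\epsilon}$. We apply Theorem 1(b) with $\epsilon/2$ in place of $\epsilon$, so that it covers all shifts of order $r_n$.

*Part (a).* For integers $l,n_0\ge1$, the set
$$\mathcal O_{l,n_0}=\bigcup_{n\ge n_0}\{G:E_{\beta_n,G}\phi_n<\alpha+2/l\}$$
is open. We show that it meets any nonempty open set $\mathcal V\subset\mathcal G$.

The closed sets
$$\{G:E_{0,G}\phi_n\le\alpha+1/l\text{ for all }n\ge n_1\},\qquad n_1\ge1,$$
cover $\mathcal G$. By Baire's theorem, one of them contains a ball inside $\mathcal V$.

Apply Theorem 1(b) within this ball, at $\beta=0$ and at $\beta=\beta_n$. The average power under the second prior is at most $\alpha+1/l+o(1)$. So the ball meets $\mathcal O_{l,n_0}$, which is therefore dense. The intersection over $l$ and $n_0$ is the required residual set.

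*Part (b).* The function
$$f_n(\beta,G)=\mathbb P_{\beta,G}(|\check\beta_n-\beta|\le r_n)$$
is upper semicontinuous. Hence $\bigcup_{n\ge n_0}\{f_n<1/l\}$ is open.

To see that it is dense, fix $(\beta_0,G_0)$ and $r>0$. The $2l$ events
$$\{|\check\beta_n-\beta_0-3ir_n|\le r_n\},\qquad i=1,\dots,2l,$$
are disjoint, so one of them has $\mathbb Q_n$-probability at most $1/(2l)$. For that $i$ and for large $n$, Theorem 1(b) gives a $G$ within $r$ of $G_0$ with $f_n(\beta_0+3ir_n,G)<1/l$.

Now intersect over $l$, $n_0$ and rational $\epsilon>0$.

*Part (c).* It suffices to show that the open set $\bigcup_{n\ge n_0}\{f_n<1/2+1/l\}$ is dense.

Fix $(\beta_0,G_0)$ and pass to the residual endpoints at $\beta_0$. On our time scale, this applies $\Psi_{\beta_0}$ to the endpoints of group 1. The new data follow (1.1) with coefficient $\beta-\beta_0$ and windows $W_0$ and $\Psi_{\beta_0}(W_1)$. The induced map on visit distributions is a homeomorphism, so Theorem 1(b) applies around coefficient zero and the image of $G_0$.

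One of the events $\{S_{n,\beta_0}<0\}$ and $\{S_{n,\beta_0}\ge0\}$ has $\mathbb Q_n$-probability at most $1/2$. The first contains $\{|\check\beta_n-\beta|\le r_n\}$ when $\beta=\beta_0+2r_n$. The second contains it when $\beta=\beta_0-2r_n$.

For one of these two values of $\beta$, and some $G$ in any prescribed neighborhood of $G_0$, we thus have $f_n(\beta,G)\le1/2+o(1)$. This proves density, and we conclude as in (b). ∎
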